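# When Is There a Critical Time? Information Release in 2p0s Differential Games with One-Sided Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum (2p0s) differential game with one-sided information, the informed player (P1) may split the public belief at every instant. Yet in Hexner's linear-quadratic game, and in the football game solved by Ghimire et al. (2026a), P1 conceals its type until a critical time and then reveals it. We ask whether this is a general law. We first prove that near a smooth nominal play, a nonlinear game whose payoff types differ by $O(\epsilon)$ reduces to a Hexner game with vector targets. The reduction gives the value of information, of order $\epsilon^2$, up to $O(\epsilon^3)$. If the types are collinear, as two types always are, then P1 should reveal when the complete-information value is most concave in the payoff. When this time is nondegenerate the loss is $O(\epsilon^4)$, and this order is sharp. We then show that the law fails for three types. For any three non-collinear targets and any full-support prior, we construct a planar Hexner game in which every optimal belief process jumps at a random time with a density. The best process with $K$ splits per path loses $\Theta(K^{-4})$.

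## 1 Introduction

Ghimire et al. (2026a) showed that, with $I$ payoff types, P1 needs at most $I$ action prototypes at each infostate of the time-discretized game. The resulting tree can still be exponentially large, but the equilibria they report are much simpler. In Hexner's game, all types of P1 act alike until a critical time and then separate, so the tree has $I$ leaves (Hexner, 1979). In their nonlinear football game, the offense likewise hides its play for half a second. They use this second collapse of the tree to explain the efficiency of their predictive-control solver.

Both examples have two types, and only the first comes with a proof. The critical time could thus be a consequence of linear-quadratic structure, or of the geometry of the types. We show that it is the geometry that matters.

Our contributions are the following:

- **A normal form.** For nearby payoff types, the signaling problem of a smooth nonlinear game is, to leading order, that of a Hexner game. The state enters only through a Hessian along one trajectory (Thm. 4.1).
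- **A critical time for collinear types.** This Hessian gives an explicit critical time. We find the sharp order of the loss from revealing everything at that time (Thm. 4.2).
- **No critical time for three types.** Even in a planar linear-quadratic game, no finite tree need be optimal. We find the exact order of the loss from using $K$ splits in such a game (Thm. 5.1).

## 2 Related Work

**Games with incomplete information.** Belief splitting is due to Aumann & Maschler (1995). Cardaliaguet (2007; 2009) proved existence of the value for differential games and convergence of the convexification scheme. For games without a controlled state, Cardaliaguet & Rainer (2009) represented the value as a minimum over belief martingales. They also gave examples, with Hamiltonians that are not quadratic in the belief, in which the optimal martingale drifts and jumps. Such signals are also familiar in dynamic persuasion (Ely, 2017; Koh et al., 2024). The process in Thm. 5.1 is of this known kind. The new point is that Hexner's quadratic costs can force it.

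**Linear-quadratic games.** Hexner (1979) found the critical time for a scalar target parameter, and Ghimire et al. (2024) recovered it by convexification. Ghimire et al. (2026b) optimize over the full signaling tree numerically, using Riccati recursions. Milzman & Maity (2026) consider two private control capabilities. They restrict to pure linear feedback, under which the belief can only jump to certainty, and optimize the time of the jump. To our knowledge, there is no earlier sharp comparison of conceal-then-reveal strategies with all randomized strategies in nonlinear games, and no earlier proof that Hexner's structure can fail for every finite number of splits.

**Quadratic persuasion.** Sayin & Başar (2019) study static persuasion with quadratic costs, and Sayin et al. (2016) study multistage problems with Gaussian priors. Malamud & Schrimpf (2021) analyze a small-uncertainty limit of static persuasion. Thm. 4.1 has the same spirit, but both players control a state and the timing of information is the main unknown.

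## 3 Problem Statement

We write $\Delta(I)$ for the simplex, $p[i]$ for the $i$th entry of $p$, $A[w]=w^\top Aw$, and $\mathrm{Vex}$ for the convex envelope in $p$. Positive constants $c,C$ may change from line to line.

The state follows $\dot x=f(x,u,v)$ on $[0,T]$ from $x_0$, and may include a clock. Types are points $\theta_1,\dots,\theta_I\in\mathbb R^n$, drawn from a prior $\bar p$ and shown only to P1. Put $m(p)=\sum_ip[i]\theta_i$ and $\bar m=m(\bar p)$. For $a\in\mathbb R^n$, define running and terminal costs
$$l_a=l^0(x,u,v)+a\cdot l^1(x,u,v),\qquad g_a=g^0(x)+a\cdot g^1(x).$$
Type $i$ has $a=\epsilon\theta_i$. P1 minimizes and P2 maximizes the expected cost. Let $V^\epsilon(t,x,p)$ be the value, and abbreviate $V^\epsilon=V^\epsilon(0,x_0,\bar p)$. Let $U(t,x,a)$ be the complete-information value with costs $(l_a,g_a)$. Then $U(0,x_0,\epsilon\bar m)$ is P1's loss if it never uses its information. We assume:

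- **A1.** The action sets are compact. The dynamics and costs are bounded and Lipschitz, and $f$ is $C^1$. Actions are observed. For small $a$, Isaacs' condition holds for $H(x,\xi,a)=\min_u\max_v\{f\cdot\xi+l_a\}$.
- **A2.** There is a *nominal play* $(X_t)$ with $X_0=x_0$ such that $U$ is smooth near the points $(t,X_t,0)$, $H$ is smooth near the points $(X_t,\nabla_xU(t,X_t,0),0)$, and $\dot X_t=b(t,X_t,0)$. Here $b(t,x,a)=\nabla_\xi H(x,\nabla_xU(t,x,a),a)$.

A1 is the setting of Ghimire et al. (2026a). A2 is local and allows singular surfaces away from the nominal play. For smooth $H$ and $g_a$, it holds on short horizons by the method of characteristics.

We use the following known result (Cardaliaguet, 2009; Ghimire et al., 2026a, Thm. 4.1 and Lem. C.1). Under A1, the values of the primal game $G_\tau$, given by $V_\tau(T,x,p)=g_{\epsilon m(p)}(x)$ and
$$V_\tau(t,x,\cdot)=\mathrm{Vex}\,\min_u\max_v\big\{V_\tau(t+\tau,x+\tau f,\cdot)+\tau\, l_{\epsilon m(\cdot)}\big\},\tag{1}$$
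converge locally uniformly to the continuous function $V^\epsilon(t,x,p)$ as $\tau\to0$.

**Belief processes.** A *belief process* is a càdlàg martingale $(p_t)$ in $\Delta(I)$ with mean $\bar p$. We set $p_{0-}=\bar p$. Given a smooth path of symmetric matrices $A(t)$, define
$$J(p_\cdot)=\mathbb E\int_0^TA(t)[m(p_t)-\bar m]\,dt,\qquad \Phi=\inf J,\qquad Q(t)=\int_t^TA(s)\,ds.\tag{2}$$
Let $\Phi_K$ be the infimum over processes whose paths are piecewise constant with at most $K$ jumps, at possibly random times. For a tree that splits at deterministic times $t_k$, orthogonality of martingale increments gives
$$J=\mathbb E\sum_kQ(t_k)\big[m(p_{t_k})-m(p_{t_k-})\big].\tag{3}$$
Finite trees approach $\Phi$, by sampling on fine grids and Carathéodory's theorem.

**Hexner games.** Player $j$ has dynamics $\dot x_j=F_jx_j+B_ju_j$ and incurs $\int_0^TR_j(t)[u_j]\,dt+K_j[x_j(T)-Z\theta]$, with $R_j,K_j\succ0$. P1's loss is the difference of the two costs. We use the standard reduced form (Ghimire et al., 2026a, App. F.1). Each player chooses an aim point $\tilde\theta_j(t)$ in a large ball and applies the optimal regulator for that target. Completing squares turns the loss, up to a constant, into
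$$\mathbb E\int_0^T\big(D_1(t)[\tilde\theta_1-\theta]-D_2(t)[\tilde\theta_2-\theta]\big)dt,$$
where
$$D_j=Z^\top\dot P_jZ,\qquad P_j(t)^{-1}=K_j^{-1}+\int_t^Te^{F_j(T-s)}B_jR_j^{-1}B_j^\top e^{F_j^\top(T-s)}ds.\tag{4}$$
In Eq. 1 both players then aim at $m(p)$. Hence P1's problem is Eq. 2 with $A=D_2-D_1$, and the value is the non-revealing value plus $\Phi$.

## 4 A Critical Time for Nonlinear Games

For a game satisfying A1–2, set
$$Q(t)=\tfrac12\nabla_a^2U(t,X_t,0),\qquad A=-\dot Q.$$
Since $g_a$ is affine in $a$, we have $Q(T)=0$, in agreement with Eq. 2.

**Hexner's game is the normal form.** Our first result removes the state from the signaling problem.

**Theorem 4.1.** *If A1–2 hold, then for all small $\epsilon$,*
$$\big|V^\epsilon-U(0,x_0,\epsilon\bar m)-\epsilon^2\Phi\big|\le C\epsilon^3.$$

**Proof sketch.** A split at time $t$ changes the non-revealing value by about $\epsilon^2\,\mathbb E\,Q(t)[\Delta m]$, which gives Eq. 3. The difficulty is that either player may leave the nominal play in order to change $Q$. A barrier carried along the nominal flow controls such deviations and restores convexity in $p$. Proof in App. A.

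**Collinear types.** Let $V^{\epsilon,s}$ be P1's loss if all types act alike until time $s$ and then reveal. Formally, it is the value of the complete-information game on $[0,s]$ with running cost $l_{\epsilon\bar m}$ and terminal cost $\sum_i\bar p[i]\,U(s,x,\epsilon\theta_i)$. By Eq. 1, $V^{\epsilon,s}\ge V^\epsilon$.

**Theorem 4.2.** *Let A1–2 hold with $n=1$, and let $t_r$ minimize $Q$ on $[0,T]$.*

1. *$\Phi=Q(t_r)\mathrm{Var}(\theta)$ and $V^{\epsilon,t_r}-V^\epsilon=O(\epsilon^3)$.*
2. *If $t_r<T$ and $Q(t)\ge Q(t_r)+c(t-t_r)^2$ for all $t$, then $V^{\epsilon,t_r}-V^\epsilon=O(\epsilon^4)$.*
3. *There is a two-type game satisfying these hypotheses in which $V^{\epsilon,s}-V^\epsilon\ge\epsilon^4/256$ for every $s$ and all small $\epsilon$.*

**Proof sketch.** Transport the gain from full revelation at $t_r$ along the non-revealing flow, and add it to $U$. The sum is exactly affine in $p$ at $t_r$. At other times, near the nominal play, its curvature in $m$ is at least $\epsilon^2(c(t-t_r)^2-C\epsilon|t-t_r|)\ge-C\epsilon^4$. A correction of this size makes it a lower bound on the value. Proof in App. B.

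**Remarks.** (1) In Hexner's game, $t_r$ minimizes $\int_0^t(D_1-D_2)$, which is Hexner's formula. (2) Along the nominal play, the Hessian of $U$ in $(x,a)$ solves the Riccati equation obtained by differentiating Isaacs' equation twice. One complete-information solve and one backward pass therefore give $t_r$, for all priors at once. (3) The theorem suggests an explanation for the football equilibrium of Ghimire et al. (2026a). It does not certify that equilibrium, since their model has nonsmooth terms and its two plays need not be close.

## 5 Three Types Need Not Have a Critical Time

When $n\ge2$, one might expect a few critical times, one for each direction of the target that is to be disclosed. Our main result shows that no finite number need suffice.

**Theorem 5.1.** *Fix three non-collinear targets in $\mathbb R^2$ and a prior with full support. There is a Hexner game on $[0,3]$, with planar dynamics $\dot x_j=u_j$ and smooth weights $R_j(t)\succ0$, such that:*

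1. *An optimal belief process exists. Every optimal process follows the same parabolic arc $\gamma:[0,1]\to\Delta(3)$, from $\bar p$ toward the vertex $\gamma(1)$ of type 1, up to a random time $\sigma\le1$. If $\sigma<1$, the belief jumps off the arc at $\sigma$. On $(0,1)$, the law of $\sigma$ has a positive density.*
2. *For all $K\ge1$, $\;cK^{-4}\le\Phi_K-\Phi\le CK^{-4}$.*

**Proof sketch.** (1) A last phase, in which only type 3 separates, creates a continuation value $G$ that is not quadratic. (2) We subtract from $G$ a moving quadratic so that the difference has a degenerate critical point $j_t$ on the tangent to $\gamma$ at $\gamma(t)$. (3) The cubic term at $j_t$ makes waiting off this tangent costly, unless P1 has already jumped to the region around $j_t$. A large quadratic term makes splitting across the tangent costly. (4) A belief can stay on the rotating tangent, without splitting across it, only by following the envelope $\gamma$. Being a martingale, it must offset this drift by jumps. Proof in App. C.

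**Corollary 5.2.** *(a) In the game of Thm. 5.1, every optimal splitting tree of $G_\tau$ has a path with at least $c\tau^{-1/4}$ splits, for small $\tau$. (b) For every $K$, some Hexner game with the same targets and prior and with constant coefficients has $\Phi_K>\Phi$.*

**Remarks.** (1) For a given finite target set, one critical time suffices for all weights and priors if and only if the targets are collinear. (2) Scaling the targets by $\epsilon$ multiplies $\Phi_K-\Phi$ by $\epsilon^2$, so the failure occurs at the leading order of Thm. 4.1. (3) Part 2 extends to any $I\ge3$ affinely independent targets in $\mathbb R^{I-1}$. Indeed, $p[1]$ and $p[2]$ are then affine in $m$, and types $3,\dots,I$ can be merged. (4) The result is consistent with the atomic structure of Ghimire et al. (2026a). The optimal process constructed here makes a binary choice at each instant, but it does so at a continuum of instants.

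## 6 Conclusion

The collapse of the game tree to one revelation time comes from collinearity of the types. It survives nonlinear dynamics up to a fourth-order loss, and it can fail at leading order for three targets with linear dynamics. The exact example uses time-varying effort weights, which the scalar critical-time theorem also allows. For constant coefficients we have shown only that the required number of splits is unbounded, using state dimensions that grow with $K$. Whether one constant-coefficient game can force infinitely many splits remains open.

## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- G. Barles and P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 1991.
- P. Cardaliaguet. Differential games with asymmetric information. *SIAM J. Control Optim.*, 2007.
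- P. Cardaliaguet. Numerical approximation and optimal strategies for differential games with lack of information on one side. In *Advances in Dynamic Games and Their Applications*, 2009.
- P. Cardaliaguet and C. Rainer. On a continuous-time game with incomplete information. *Math. Oper. Res.*, 2009.
- J. Ely. Beeps. *American Economic Review*, 2017.
- M. Ghimire, L. Zhang, Z. Xu, and Y. Ren. State-constrained zero-sum differential games with one-sided information. *ICML*, 2024.
- M. Ghimire, L. Zhang, Z. Xu, and Y. Ren. Solving football by exploiting equilibrium structure of 2p0s differential games with one-sided information. *ICLR*, 2026a. arXiv:2502.00560.
- M. Ghimire, Z. Xu, and Y. Ren. Fast strategy solving for the informed player in two-player zero-sum linear-quadratic differential games with one-sided information. arXiv:2605.03112, 2026b.
- G. Hexner. A differential game of incomplete information. *J. Optim. Theory Appl.*, 1979.
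- A. Koh, S. Sanguanmoo, and W. Zhong. Persuasion and optimal stopping. arXiv:2406.12278, 2024.
- S. Malamud and A. Schrimpf. Persuasion by dimension reduction. Preprint, 2021.
- J. Milzman and D. Maity. On type deception in linear-quadratic differential games. arXiv:2606.15435, 2026.
- M. Sayin, E. Akyol, and T. Başar. Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems. arXiv:1609.09448, 2016.
- M. Sayin and T. Başar. Bayesian persuasion with state-dependent quadratic cost measures. arXiv:1907.09070, 2019.

# Appendix

## A Proof of Theorem 4.1

### A.1 Settings

Let $Y(s;t,x,a)$ be the position at time $s$ of the flow of $b(\cdot,\cdot,a)$ through $(t,x)$. Define
$$d(t,x)=|Y(0;t,x,0)-x_0|,\qquad\rho=(d^2+\epsilon^2)^{1/2},\qquad\mathcal L_a=\partial_t+b(t,x,a)\cdot\nabla_x.$$
We work in a fixed small tube $\mathcal O=\{d\le r\}$, with $|a|\le C\epsilon$. There $d$ is comparable to $|x-X_t|$ and $\mathcal L_0\rho=0$. Hence $|\nabla_x\rho|\le C$ and $|\mathcal L_a\rho|\le C\epsilon\le C\rho$.

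In the tube, $U$ solves $\partial_tU+H(x,\nabla_xU,a)=0$ classically. So, whenever $|\nabla_x\psi|$ is small,
$$\big|\partial_t(U+\psi)+H(x,\nabla_x(U+\psi),a)-\mathcal L_a\psi\big|\le C|\nabla_x\psi|^2.\tag{5}$$
All costs are within $O(\epsilon)$ of the nominal costs, so
$$|V^\epsilon(t,x,p)-U(t,x,\epsilon m(p))|\le C\epsilon.\tag{6}$$
For $k\in\{2,3\}$, define the barrier $B_k=\Lambda\epsilon\, e^{L(T-t)}\rho^k$. For a large fixed $L$,
$$\mathcal L_aB_k\le-2B_k,\qquad|\nabla_xB_k|^2\le C\Lambda\epsilon B_k,\qquad B_k\ge\Lambda\epsilon^4.\tag{7}$$
Also $B_k\ge\Lambda\epsilon r^k$ where $d=r$, and $B_k(0,x_0)=O(\epsilon^{k+1})$. We always choose $\Lambda$ large first and $\epsilon$ small afterward.

### A.2 Preliminary lemmas

The first lemma is the usual monotone-scheme comparison (Barles & Souganidis, 1991).

**Lemma A.1.** *Consider the part of $\mathcal O$ with $t_0\le t\le t_1$, and call $\{t=t_1\}\cup\{d=r\}$ its boundary. Let $W$ be $C^2$ in $(t,x)$, uniformly in $p$.*

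*(a) Suppose $W$ is convex in $p$, $\partial_tW+H(x,\nabla_xW,\epsilon m(p))\ge0$, and $W\le V^\epsilon$ on the boundary. Then $W\le V^\epsilon$ throughout.*

*(b) Fix $p$. Suppose $\partial_tW+H(x,\nabla_xW,\epsilon m(p))\le0$, and $W\ge V^\epsilon$ on the boundary. Then $W\ge V^\epsilon$ throughout.*

*Proof.* At grid times and within $O(\tau)$ of the boundary, the desired inequality holds for $V_\tau$ up to $o(1)$, by uniform convergence. At the other points,
$$\min_u\max_v\{W(t+\tau,x+\tau f,p)+\tau l_{\epsilon m(p)}\}=W+\tau(\partial_tW+H)+O(\tau^2).$$
The operator $\mathrm{Vex}$ preserves convex lower bounds and pointwise upper bounds. Backward induction in Eq. 1 therefore gives the inequality up to $o(1)+O(\tau)$. Let $\tau\to0$. ∎

**Lemma A.2.** *Let $k\in\{2,3\}$. Let $\varphi(t,x,p)$ be $C^2$ in $(t,x)$, uniformly in $p$, with $|\varphi|+|\nabla_x\varphi|\le C_0\epsilon^2$. Suppose that, on $\mathcal O$:*

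- *$U(t,x,\epsilon m(p))+\varphi+C_0\epsilon\rho^k|p|^2$ is convex in $p$;*
- *$\mathcal L_{\epsilon m(p)}\varphi\ge0$ and $\varphi(T,\cdot,\cdot)\le0$.*

*Then $V^\epsilon\ge U(0,x_0,\epsilon\bar m)+\varphi(0,x_0,\bar p)-C\epsilon^{k+1}$, where $C$ depends only on $C_0$ and the game.*

*Proof.* Take $W=U+\varphi-(2-|p|^2)B_k$. It is convex in $p$ if $\Lambda\ge C_0$. By Eqs. 5 and 7,
$$\partial_tW+H\ge2B_k-C\epsilon^4-C\Lambda\epsilon B_k\ge0.$$
At $T$ we have $W\le U=V^\epsilon$. Where $d=r$, Eq. 6 gives $W\le V^\epsilon$ for large $\Lambda$. Apply Lem. A.1(a). ∎

### A.3 Proof of the theorem

Take $N\ge1/\epsilon$ and $t_k=kT/N$. Define $w_N=0$ and
$$w_k+Q(t_k)[m(\cdot)]=\mathrm{Vex}\big(w_{k+1}+Q(t_k)[m(\cdot)]\big).$$
This is dynamic programming for Eq. 3. Thus $-C\le w_k\le w_{k+1}\le0$, and $w_0(\bar p)\to\Phi$ as $N\to\infty$. We will use
$$\nabla_p^2\big(U(t,x,\epsilon m(p))-\epsilon^2Q(t)[m(p)]\big)=O(\epsilon^2\rho)=O(\epsilon\rho^2).\tag{8}$$

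**Lower bound.** Interpolate the $w_k$ by convex combinations to obtain $w(t,p)$, smooth and nondecreasing in $t$. Then $w(t,p)+Q(t)[m(p)]+(C/N)|p|^2$ is convex in $p$. By Eq. 8, Lem. A.2 applies to $\varphi=\epsilon^2w$ with exponent $2$. It gives
$$V^\epsilon\ge U(0,x_0,\epsilon\bar m)+\epsilon^2w_0(\bar p)-C\epsilon^3.$$

**Upper bound.** Put
$$W_k=U(t,x,\epsilon m(p))+\epsilon^2w_k(p)+(2-|p|^2)B_2.$$
We show by backward induction that $V^\epsilon\le W_k$ in the tube at time $t_k$. This is clear for $k=N$. Given the claim for $k+1$, Eqs. 5–7 and Lem. A.1(b) yield $V^\epsilon\le W_{k+1}$ at time $t_k$.

Let $p'$ be an optimal random split of $p$ in the definition of $w_k$. By convexity of $V^\epsilon$ and Eq. 8,
$$V^\epsilon(t_k,x,p)\le\mathbb E\,W_{k+1}(t_k,x,p')\le W_k(t_k,x,p)+(C\epsilon\rho^2-B_2)\,\mathbb E|p'-p|^2.$$
The last term is nonpositive for large $\Lambda$, which completes the induction. The constants in both bounds are independent of $N$, so we may let $N\to\infty$. ∎

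## B Proof of Theorem 4.2

Assume that the $\theta_i$ are not all equal, since otherwise there is nothing to prove.

**Part 1.** We have $Q(t_r)\le Q(T)=0$, and the expected squared increments in Eq. 3 sum to at most $\mathrm{Var}(\theta)$. Hence $\Phi\ge Q(t_r)\mathrm{Var}(\theta)$. Full revelation at $t_r$ attains this bound.

Define
$$\Gamma(y,p)=\sum_ip[i]\,U(t_r,y,\epsilon\theta_i)-U(t_r,y,\epsilon m(p)),\qquad\varphi(t,x,p)=\Gamma\big(Y(t_r;t,x,\epsilon m(p)),p\big).$$
Then $\mathcal L_{\epsilon m(p)}\varphi=0$. The terms of order $0$ and $1$ in $\epsilon$ cancel in $\Gamma$, so $\varphi/\epsilon^2$ is smooth in $(t,x,p,\epsilon)$ up to $\epsilon=0$.

At $t=t_r$ and $p=\bar p$, the function $U+\varphi$ is the terminal cost of the game defining $V^{\epsilon,t_r}$. That game has one type and its value also satisfies Eq. 6. Apply Lem. A.1(b) to it with $W=U+\varphi+B_3$. This gives
$$V^{\epsilon,t_r}\le U(0,x_0,\epsilon\bar m)+\varphi(0,x_0,\bar p)+C\epsilon^4.\tag{9}$$
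Since $\varphi(0,x_0,\bar p)=\epsilon^2Q(t_r)\mathrm{Var}(\theta)+O(\epsilon^3)$, Thm. 4.1 completes Part 1.

**Part 2.** By Eq. 9, it suffices to check Lem. A.2 for this $\varphi$ with $k=3$.

The hypothesis gives $Q(t_r)<0$. So $U(t_r,y,\cdot)$ is concave near $0$ for $y$ near $X_{t_r}$. After shrinking the tube, $\varphi\le0$.

Write $\nabla_p^2(U+\varphi)=\epsilon^2\mathcal K(t,x,p,\epsilon)$, where $\mathcal K$ is smooth. For a direction $q\in\mathbb R^I$, put $m(q)=\sum_iq[i]\theta_i$. We use three facts.

- $\mathcal K=0$ at $t=t_r$, because $U+\varphi$ is then affine in $p$.
- $\mathcal K[q]=2(Q(t)-Q(t_r))\,m(q)^2$ when $\epsilon=0$ and $x=X_t$.
- $\mathcal K[q]=0$ if $m(q)=0$, because $U+\varphi$ is affine on each level set of $m$.

By the first two facts, the quadratic form $\mathcal K[q]-2(Q(t)-Q(t_r))m(q)^2$ has norm at most $C\rho|t-t_r|$. By the third, it vanishes on the hyperplane $m(q)=0$. Therefore
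$$\mathcal K[q]\ge2c(t-t_r)^2m(q)^2-C\rho\,|t-t_r|\,|m(q)|\,|q|\ge-C\rho^2|q|^2.$$
Since $\epsilon^2\rho^2\le\epsilon\rho^3$, the convexity hypothesis of Lem. A.2 holds.

**Part 3.** Let $T=2$, let the state be a clock, and let $\theta$ be uniform on $\{0,1\}$. Put $s=t-1$ and $h(t,a)=-2sa^2-a^3$. With $u,v\in[-1,1]$, no terminal cost, and $C$ large, take
$$l_a=h(t,u)+\partial_ah(t,u)(a-u)+C(u^2-2au)-C(v^2-2av).$$
The saddle point is $u=v=a$, with value $h(t,a)$. Thus $U=(s^2-1)a^2+(s-1)a^3$ along the clock, and $Q=s^2-1$ satisfies the hypothesis of Part 2.

Up to a common constant, a tree that ends in full revelation costs
$$\mathbb E\sum_{\text{splits}}\big(\epsilon^2s^2\,\Delta(m^2)+\epsilon^3s\,\Delta(m^3)\big).$$
A single full revelation costs $\epsilon^2s^2/4+3\epsilon^3s/8\ge-36\epsilon^4/256$.

Instead, split $1/2$ into $\{1,1/4\}$ at $s=-7\epsilon/8$, and then split $1/4$ into $\{0,1\}$ at $s=-5\epsilon/8$. The expected increments of $(m^2,m^3)$ are $(1/8,7/32)$ and $(1/8,5/32)$. The total cost is $-37\epsilon^4/256$. ∎

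## C Proofs of Theorem 5.1 and Corollary 5.2

### C.1 Settings

**Reduction.** Every smooth symmetric path $A(t)$ arises from a planar Hexner game. Choose smooth $D_1,D_2\succ0$ with $D_2-D_1=A$. Take $F_j=0$, $B_j=Z=\mathrm{Id}$, and
$$P_j(t)=\mathrm{Id}+\int_0^tD_j,\qquad K_j=P_j(T),\qquad R_j=P_jD_j^{-1}P_j.$$
These satisfy Eq. 4.

The map $m$ is an affine bijection onto the triangle of targets, and affine functions of $p_t$ have constant expectation. It therefore suffices to construct quadratic polynomials $h_t$ on $\Delta(3)$ and prove the theorem for
$$\mathcal C(p_\cdot)=\mathbb E\int_0^3h_t(p_t)\,dt.$$
Our $h_t$ will be piecewise smooth in $t$, with jumps at $1$ and $2$. To remove the jumps, replace $h_t$ by $\dot\chi(t)h_{\chi(t)}$. Here $\chi$ is a smooth increasing bijection of $[0,3]$ that fixes $1$ and $2$, and $\dot\chi$ vanishes to infinite order at these two points and is positive elsewhere. This time change preserves all the claims.

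**Coordinates.** For a small $\delta>0$, define $\beta>1$ by $\bar p[1]+\beta\bar p[2]=1+\delta\bar p[3]^2$, and let $\beta_0$ be its value at $\delta=0$. Use the coordinates
$$y=p[1]+\beta p[2],\qquad z=p[1]+p[2].$$
The simplex becomes $\mathcal T=\{z\le y\le\beta z,\ z\le1\}$, and type 1 is the vertex $\mathbf 1=(1,1)$. The prior has height $\bar z=1-\bar p[3]>1/\beta_0$. Fix
$$1/\beta_0<\zeta<\zeta'<\bar z.$$

**The arc.** For $t\in[0,1]$, put $s_t=\bar z+\bar p[3]t$ and
$$\gamma(t)=\big(1+\delta(1-s_t)^2,\ s_t\big),\qquad n_t(p)=y-1-\delta(1-z)^2+\delta(z-s_t)^2.$$
Then $\gamma(0)=\bar p$ and $\gamma(1)=\mathbf 1$. The function $n_t$ is affine in $p$. Its zero line is tangent to the arc at $\gamma(t)$ and has direction $e_t=(-2\delta(1-s_t),1)$. We have
$$\dot\gamma=\bar p[3]\,e_t,\qquad\dot n_t(p)=2\delta\bar p[3](s_t-z).\tag{10}$$

**A degenerate critical point.** Let $G=y^2/z$, with $G(0,0)=0$. It is convex and continuous on $\mathcal T$. Define
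$$E=\Big(y-\frac z\zeta\Big)^2\Big(\frac1z-\frac1\zeta\Big)+\frac{1-\zeta}{\zeta^3}\Big(z-\zeta-\frac{3\zeta}4(y-1)\Big)^2.$$
The difference $\Psi_1=G-E$ is a quadratic polynomial. At $j_1=(1,\zeta)$, both $E$ and $\nabla E$ vanish, and the kernel of $\nabla^2E$ is spanned by $\kappa_1=(1,3\zeta/4)$. Direct calculation gives
$$\nabla^3G(j_1)[\kappa_1,\kappa_1,\kappa_1]=-\frac9{32\zeta}<0,\tag{11}$$
$$E(1,z)=\frac{(z-\zeta)^2(1-z)}{\zeta^2z},\qquad\partial_z^2E(1,z)=\frac2{z^3}-\frac2{\zeta^2},\qquad\nabla E(\mathbf 1)=\frac{(1-\zeta)^2}{\zeta^2}\Big(\frac12,-1\Big).\tag{12}$$

### C.2 Preliminary lemmas

**Lemma C.1 (Moving the critical point).** *For small $\delta$ and $t\in[0,1]$, there are smooth families of points $j_t$, vectors $\kappa_t$, quadratic polynomials $\Psi_t$, and numbers $\nu_t>0$ with the following properties. The triple $(j_t,\kappa_t,\Psi_t)$ equals $(j_1,\kappa_1,\Psi_1)$ at $t=1$ and stays within $O(\delta)$ of it. With $E_t=G-\Psi_t$,*
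$$\partial_t\Psi_t=\nu_tn_t^2,\qquad n_t(j_t)=0,\qquad\nabla n_t\cdot\kappa_t=1,$$
$$E_t(j_t)=0,\qquad\nabla E_t(j_t)=0,\qquad\nabla^2E_t(j_t)\,\kappa_t=0.$$

*Proof.* For a point $j$ and a symmetric matrix $S$ near $(j_1,\nabla^2\Psi_1)$, let $P=\nabla^2G(j)-S$. Then $P[e_t]>0$ by Eq. 12. Hence the equations $\nabla n_t\cdot\kappa=1$ and $e_t^\top P\kappa=0$ define $\kappa$ as a smooth function of $(t,j,S)$. Solve backward from $(j_1,\nabla^2\Psi_1)$ the system
$$\dot j=\lambda\kappa,\qquad\dot S=2\nu\,\nabla n_t\nabla n_t^\top,\qquad\text{where }\ \lambda=-\dot n_t(j),\quad2\nu=\lambda\,\nabla^3G(j)[\kappa,\kappa,\kappa].$$
The right sides are $O(\delta)$, so the solution exists on $[0,1]$ and moves by $O(\delta)$. By Eq. 10, $\lambda<0$, so $\nu>0$ by Eq. 11. Also $\frac d{dt}n_t(j_t)=\dot n_t(j_t)+\lambda=0$, so $n_t(j_t)=0$.

The definition of $\kappa$ gives $P\kappa=\omega\nabla n_t$ with $\omega=P[\kappa]$. Moreover,
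$$\dot\omega=\lambda\nabla^3G[\kappa,\kappa,\kappa]-2\nu+2\omega\,\nabla n_t\cdot\dot\kappa=2\omega\,\nabla n_t\cdot\dot\kappa.$$
Since $\omega=0$ at $t=1$, we get $P\kappa=0$ throughout.

Finally, set $\Psi_t(p)=G(j_t)+\nabla G(j_t)\cdot(p-j_t)+\frac12S_t[p-j_t]$. Then
$$\partial_t\Psi_t(p)=\lambda(P\kappa)\cdot(p-j_t)+\tfrac12\dot S_t[p-j_t]=\nu_tn_t(p)^2.\qquad∎$$

**Lemma C.2 (A convex lower bound).** *There is $r>0$ such that, for each sufficiently small $\delta\le r/16$, there are $\mu,c>0$ and continuous convex functions $W_t$ on $\mathcal T$, Lipschitz in $t$, with*
$$W_0(\bar p)=0,\qquad W_1\le E+\mu n_1^2,$$
$$\partial_t\big(W_t-\mu n_t^2+\Psi_t\big)\ge\eta_t:=c\,n_t^2\,\mathbb 1\{z>\zeta',\ |n_t|<r/4\}.\tag{13}$$

*Proof.* **Step 1: minimizing along parallel lines.** Write $\hat E_t(n,z)$ for $E_t$ in the affine coordinates $(n_t,z)$. As $\delta\to0$, it converges smoothly to $E(1+n,z)$ on compact subsets of $\{z>0\}$, uniformly in $t$.

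By Eq. 12, we can choose $\zeta''\in(\zeta,\zeta')$ and $r>0$ so that, for small $\delta$ and $|n|\le r$:

- $\partial_z^2\hat E_t\ge c$ on $[1/(2\beta_0),\zeta'']$;
- $\partial_z\hat E_t$ has a unique zero $\pi_t(n)$ in the interior of this interval;
- all points of $\mathcal T$ in the strip $|n_t|\le r$ have $z\ge1/(2\beta_0)$.

Let $\phi_t(n)=\hat E_t(n,\pi_t(n))$. At $n=0$, the curve of minimizers passes through $j_t$ with velocity $\kappa_t$. By Lem. C.1,
$$\phi_t(0)=\phi_t'(0)=\phi_t''(0)=0,\qquad\phi_t'''(0)=\nabla^3G(j_t)[\kappa_t,\kappa_t,\kappa_t].$$
By Eq. 11, after shrinking $r$ independently of $\delta$,
$$\phi_t'(n)\le-cn^2\qquad\text{for }|n|\le r.\tag{14}$$

On the part of $\mathcal T$ in the strip, define
$$\Theta_t=\begin{cases}E_t,&z\le\pi_t(n_t),\\ \phi_t(n_t),&z\ge\pi_t(n_t).\end{cases}$$
This function is $C^1$ and piecewise smooth. In the first region its Hessian is bounded and its $zz$ entry is at least $c$. In the second it depends only on $n_t$. Hence adding a large multiple of $n_t^2$ makes it convex.

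**Step 2: the time derivative.** In the first region, $\Theta_t+\Psi_t=G$ does not depend on $t$. For $p$ in the second region, let $q$ be the minimizer on the line through $p$ with direction $e_t$, and put $n=n_t(p)$. The envelope theorem gives
$$-\nu_tn^2=(\partial_tE_t)(q)=(\partial_t\phi_t)(n)+\phi_t'(n)\,\dot n_t(q).$$
Hence, by Eqs. 10 and 14,
$$\partial_t(\Theta_t+\Psi_t)(p)=\phi_t'(n)\big(\dot n_t(p)-\dot n_t(q)\big)=-2\delta\bar p[3]\,\phi_t'(n)\,\big(z-\pi_t(n)\big)\ge0.$$
When $z>\zeta'$, this is at least $c\delta n^2$.

**Step 3: $\Theta_1\le E$.** For $z\le\zeta''$ this follows from convexity in $z$. For $z\ge\zeta''$, the difference $E-\Theta_1$ equals $E-\phi_1(y-1)$. By Eq. 12, it is positive on $\{1\}\times[\zeta'',1)$ and zero at $\mathbf 1$. Its derivatives at $\mathbf 1$ along the two edge directions $(1,0)$ and $(-1,-1)$ are positive, so it is nonnegative near $\mathbf 1$ in $\mathcal T$. By compactness, it is nonnegative on the whole remaining part of the strip once $r$ is small. This choice of $r$ is independent of $\delta$, because $E$, $\phi_1$ and the two edge directions are.

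**Step 4: extension to $\mathcal T$.** Choose $C_0>\sup|\Theta_t|+\sup_{\mathcal T}|E|$. On the strip, set
$$\tilde\Theta_t=\max\Big\{\Theta_t-\frac{32C_0}{r^2}\Big(|n_t|-\frac{r(1+t)}4\Big)_+^2,\ -C_0\Big\},$$
and set $\tilde\Theta_t=-C_0$ elsewhere. Then $\tilde\Theta_t=\Theta_t$ for $|n_t|\le r/4$, and $\tilde\Theta_t=-C_0$ for $|n_t|\ge3r/4$.

For large $\mu$, the function $W_t=\tilde\Theta_t+\mu n_t^2$ is locally a maximum of convex functions, so it is convex on $\mathcal T$. The subtracted penalty is nonincreasing in $t$, because $|\dot n_t|\le2\delta\le r/8$. Together with Step 2 and $\partial_t\Psi_t\ge0$, this proves Eq. 13. Step 3 gives the bound on $W_1$. Finally, $W_0(\bar p)=\phi_0(0)=0$. ∎

### C.3 Proof of Theorem 5.1

Fix $\delta$ as in Lem. C.2. Let $\Xi_t=(\mu+1)n_t^2-\Psi_t$, and define
$$h_t=\begin{cases}-\partial_t\Xi_t,&0\le t<1,\\ \Xi_1,&1\le t<2,\\ p[1]+\beta^2p[2]-(\beta-1)^2p[1]p[2],&2\le t\le3.\end{cases}$$

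**Step 1: the last two phases.** We have
$$G=p[1]+\beta^2p[2]-(\beta-1)^2\,p[1]p[2]/z.$$
So $h_t\ge G$ on $[2,3]$, with equality when $z\in\{0,1\}$. The split that separates type 3 from the other two preserves the expectation of $G$, by homogeneity. Hence the least cost of the last phase, starting from $p$, is $G(p)$.

Say that P1 *stops* at $(t,p)$, with $t\le1$, if it holds the belief at $p$ until time $2$ and then makes this split. The remaining cost is $\Xi_t(p)+G(p)=E_t(p)+(\mu+1)n_t(p)^2$. It is zero at $(t,j_t)$ and at $(1,\mathbf 1)$.

For an arbitrary belief process, put $N_t=n_t(p_t)$. The convex function $W_1+n_1^2$ lies below $\Xi_1+G$. Jensen's inequality, applied first to $G$ and then to this function, gives
$$\mathbb E\int_1^3h_t(p_t)\,dt\ge\int_1^2\mathbb E\,(\Xi_1+G)(p_t)\,dt\ge\mathbb E\big[W_1(p_1)+N_1^2\big].\tag{15}$$

**Step 2: a lower bound for every process.** By Eq. 13, $\partial_tW_t\ge\eta_t-h_t-2n_t\dot n_t$ on $[0,1]$. For $t<t'$, convexity gives
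$$\mathbb E\,W_{t'}(p_{t'})\ge\mathbb E\,W_{t'}(p_t)\ge\mathbb E\,W_t(p_t)+\mathbb E\int_t^{t'}(\eta_s-h_s-2n_s\dot n_s)(p_t)\,ds.$$
Sum over a partition of $[0,1]$ and let the mesh tend to zero. Fatou's lemma applies, since $\eta$ is lower semicontinuous. Using Eq. 15 and $\mathbb E\,W_0(p_0)\ge W_0(\bar p)=0$, we obtain
$$\mathcal C\ge\mathbb E\int_0^1\eta_t(p_t)\,dt+\mathbb E\Big[N_1^2-2\int_0^1N_t\,\dot n_t(p_t)\,dt\Big].$$
Since $n_t$ is affine, $M_t=N_t-\int_0^t\dot n_s(p_s)\,ds$ is a bounded martingale. Expanding $N_1^2$ shows that the last expectation equals $\mathbb EM_1^2$. Therefore
$$\mathcal C\ge c\,\mathbb E\int_0^1N_t^2\,\mathbb 1\{z_t>\zeta',\ |N_t|<r/4\}\,dt+\mathbb EM_1^2\ge0.\tag{16}$$
We also record that $\mathbb Ez_t=\bar z$ implies
$$\Pr(z_t>\zeta')\ge\bar z-\zeta'.\tag{17}$$

**Step 3: existence.** Let $z(j_t)$ be the height of $j_t$. Let the belief follow $\gamma$, and let it jump to $j_t$ at rate $\bar p[3]/(s_t-z(j_t))$. P1 stops after the jump, or at $(1,\mathbf 1)$ if no jump occurs. This is a martingale by Eq. 10, since $\gamma(t)-j_t=(s_t-z(j_t))e_t$. Also $h_t(\gamma(t))=0$, because $n_t(\gamma(t))=0$. The total cost is zero, so the process is optimal by Eq. 16.

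**Step 4: all optimal processes.** Suppose $\mathcal C=0$. By Eq. 16, $M\equiv0$. Thus $N$ is Lipschitz, with $N_0=0$, $\dot N_t=2\delta\bar p[3](s_t-z_t)$ and $|N_t|\le r/8$.

Again by Eq. 16, $N_t=0$ for almost every $t$ with $z_t>\zeta'$. A Lipschitz function has zero derivative almost everywhere on its zero set. So, almost surely and for almost every $t$, one of the following holds:

- $p_t=\gamma(t)$ and $\dot N_t=0$;
- $z_t\le\zeta'$ and $\dot N_t>0$.

In particular, $N$ is nondecreasing. Let $\sigma=\inf\{t:N_t>0\}\wedge1$. The first alternative holds before $\sigma$ and the second after it. By right continuity, $p_t=\gamma(t)$ for all $t<\sigma$, and $z_t\le\zeta'$ for $\sigma\le t<1$.

Since $z_0\le\bar z=\mathbb Ez_0$, we have $\sigma>0$ almost surely. For $0\le t<t'<1$, optional stopping for $z$ gives
$$\bar p[3]\,(t'-t)\Pr(\sigma>t')=\mathbb E\big[(s_t-z_\sigma)\,\mathbb 1\{t<\sigma\le t'\}\big].$$
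Both $\Pr(\sigma>t')$ and $s_t-z_\sigma$ lie in $[\bar z-\zeta',1]$, the former by Eq. 17. So $\Pr(t<\sigma\le t')$ is comparable to $t'-t$. This proves Part 1.

**Step 5: the lower bound for $K$ splits.** Let $\Omega$ be the event $\sup_{t\le1}|M_t|<r/8$. On $\Omega$ we have $|N_t|<r/4$. Doob's inequality and Eq. 16 give $\Pr(\Omega^c)\le64\,\mathcal C/r^2$.

Let $\ell$ be the time in $[0,1]$ spent in $\{z>\zeta'\}$. By Eq. 17, $\mathbb E\ell\ge\bar z-\zeta'$. This time is made up of at most $K+1$ intervals on which the belief is constant.

On such an interval, of length $L$, $N_t$ is a quadratic polynomial in $t$ with leading coefficient $\delta\bar p[3]^2$. Hence $\int N_t^2\,dt\ge\delta^2\bar p[3]^4L^5/180$ over it. Summing over the intervals and using Jensen's inequality twice,
$$\mathcal C\ge\frac c{(K+1)^4}\,\mathbb E[\ell^5\mathbb 1_\Omega]\ge\frac c{(K+1)^4}\Big(\bar z-\zeta'-\frac{64\,\mathcal C}{r^2}\Big)_+^5.$$
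Either $\mathcal C\ge r^2(\bar z-\zeta')/128$, or the bracket is at least $(\bar z-\zeta')/2$. In both cases $\mathcal C\ge cK^{-4}$.

**Step 6: the upper bound.** It suffices to treat $K\ge3$. Put $k_*=K-2$ and $t_k=k/k_*$. For $0\le k<k_*$, the tangents at $\gamma(t_k)$ and $\gamma(t_{k+1})$ meet at
$$q_k=\Big(1+\delta(1-s_{t_k})(1-s_{t_{k+1}}),\ \tfrac12(s_{t_k}+s_{t_{k+1}})\Big)\in\mathcal T.$$
Set $q_{-1}=\bar p$ and $q_{k_*}=\mathbf 1$. For $0\le k\le k_*$, the point $q_{k-1}$ lies between $j_{t_k}$ and $q_k$ on the line $n_{t_k}=0$. At time $t_k$, split it into these two points. Stop upon reaching $j_{t_k}$ or $\mathbf 1$. Including the split at time $2$, each path has at most $K$ jumps.

The only cost comes from waiting at the points $q_k$. We have $n_t(q_k)=\delta\bar p[3]^2(t-t_k)(t-t_{k+1})$, which vanishes at both ends of $[t_k,t_{k+1}]$. So waiting at $q_k$ costs
$$\Xi_{t_k}(q_k)-\Xi_{t_{k+1}}(q_k)=\int_{t_k}^{t_{k+1}}\nu_t\,n_t(q_k)^2\,dt\le CK^{-5}.$$
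Summing over $k$ proves Part 2. ∎

### C.4 Proof of Corollary 5.2

**(a)** An optimal tree of $G_\tau$ minimizes a Riemann sum for $J$ among trees that split at grid times. On these trees, the sum differs from $J$ by $O(\tau)$ uniformly. By Eq. 3, delaying each split of an arbitrary finite tree to the next grid time changes $J$ by $O(\tau)$. So an optimal tree has $J\le\Phi+C\tau$. If it has at most $K$ splits per path, Thm. 5.1 gives $cK^{-4}\le C\tau$.

**(b)** Changing $A$ by $\eta$ in the uniform norm changes $J$ by at most $C\eta$ for every process. It therefore suffices to approximate each $D_j$ uniformly by a constant-coefficient system.

Approximate $D_j(T-s)^{1/2}$ by a matrix polynomial $\Pi(s)=\sum_{k=0}^NB^{(k)}s^k/k!$. Use the chain of integrators $\dot x^{(k)}=x^{(k+1)}+B^{(k)}u$ for $0\le k\le N$, with $x^{(N+1)}=0$. Let $Z$ embed the targets in the block $x^{(0)}$. Then $Z^\top e^{F_js}B_j=\Pi(s)$.

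Take $K_j=\alpha\,\mathrm{Id}$ and $R_j=\alpha^2\,\mathrm{Id}$. As $\alpha\to\infty$, Eq. 4 gives $P_j/\alpha\to\mathrm{Id}$, and therefore $Z^\top\dot P_j(t)Z\to\Pi(T-t)\Pi(T-t)^\top$ uniformly. ∎
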